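# THE ANCHORED ARMIJO–TSENG METHOD CONVERGES FOR ALL CONTINUOUS PSEUDOCONTRACTIVE MAPPINGS EXACTLY ON BOUNDEDLY COMPACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belay, Zegeye and Boikanyo solve the split equality fixed point problem for uniformly continuous pseudocontractive self-mappings of closed convex sets $C$ and $D$ in Hilbert spaces. Their method combines Tseng's step, an Armijo search, optional inertia and a Halpern anchor. We determine when continuity alone is enough. For any fixed search parameters and admissible anchor weights, all runs converge for all solvable problems with continuous pseudocontractive mappings if and only if $C$ and $D$ are boundedly compact. On every other closed convex set we construct a locally Lipschitz, strongly pseudocontractive self-mapping, depending on the parameters, for which a run with zero inertia stays near the anchor and away from the only fixed point. A second construction shows that Tseng's original method, without an anchor, can fail for a $C^\infty$ monotone operator on $\ell_2$: none of its weak cluster points is a solution.

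**Key Words and Phrases:** Pseudocontractive mapping, split equality, uniform continuity, Armijo line search, Tseng's method, Halpern iteration, boundedly compact set.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47H10, 47J25, 90C25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C\subset H$. We call $C$ *boundedly compact* if its closed bounded subsets are compact. A mapping $T\colon C\to H$ is

i. *pseudocontractive* if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$ for all $x,y\in C$;

ii. *strongly pseudocontractive* if this holds with the right-hand side multiplied by a constant smaller than $1$;

iii. *locally Lipschitz* if it is Lipschitz continuous on a neighbourhood of each point of $C$.

**Remark 1.1.** Properties i and ii say that $A=I-T$ is monotone and strongly monotone, respectively. Under ii, the fixed point set $F(T)$ has at most one element.

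Given self-mappings $T_1$ of $C\subset H_1$ and $T_2$ of $D\subset H_2$, and bounded linear operators $B_i\colon H_i\to H_3$, the *split equality fixed point problem* of Moudafi and Al-Shemas [16] asks for a point of
$$\Omega=\{(x,y)\in F(T_1)\times F(T_2):B_1x=B_2y\}.\tag{1.1}$$
Without a Lipschitz constant, the step sizes of an iterative method are usually found by backtracking. For Korpelevich's extragradient method [14], this goes back to Khobotov [12].

In 2000, Tseng [20] introduced a splitting method whose step, for the equation $Ax=0$, is
$$e_n=x_n-\lambda_nAx_n,\qquad x_{n+1}=e_n-\lambda_n(Ae_n-Ax_n).\tag{1.2}$$
The step size is reduced until $\lambda_n\|Ae_n-Ax_n\|\le\mu\|e_n-x_n\|$, where $0<\mu<1$. He proved weak convergence for continuous monotone operators under a further hypothesis of uniform continuity type, which is automatic in finite dimensions. Similar hypotheses appear in the work of Iusem and Nasri [11], Denisov, Semenov and Chabak [7], and Briceño-Arias and Davis [3]. For recent methods without Lipschitz continuity, see [1, 17, 19].

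In 2025, Belay, Zegeye and Boikanyo [2] combined (1.2) with inertia, a coupling step and Halpern's anchor [9]. They obtained strong convergence to a point of (1.1) for uniformly continuous pseudocontractive self-mappings of arbitrary closed convex sets. Their line search already terminates for continuous mappings. Moreover, the fixed point problem itself does not require uniform continuity, since Bruck's iteration [4] handles continuous pseudocontractive self-mappings of bounded closed convex sets. This leads to the following question.

**Question 1.1.** *For which sets $C$ and $D$ does the convergence theorem of [2] remain true when the mappings are merely continuous?*

We prove that it remains true exactly when both sets are boundedly compact (Corollary 3.1). Sufficiency is a variant of the usual convergence argument. The main result is necessity (Theorem 3.2), which holds for every choice of the search parameters and anchor weights. The mapping that we construct depends on these data, and the failing run uses the admissible choice of zero inertia. The mapping is strongly pseudocontractive, and the method converges for it once the anchor is removed. Thus the anchor, which is introduced to improve convergence, can destroy it.

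Removing the anchor is not a general remedy. In Theorem 3.3 we show that (1.2) itself can fail for a $C^\infty$ monotone operator on $\ell_2$, so Tseng's additional hypothesis cannot be omitted.

We know of no earlier example of either failure. The closest negative results known to us concern other iterations. Chidume and Mutangadura [6] showed that Mann's iteration can fail for a Lipschitz pseudocontraction. In the examples of Genel and Lindenstrauss [8] and Hundal [10], strong convergence fails but weak convergence to a solution remains. In form, our characterization follows those of Klee [13] and Lin and Sternfeld [15], who recognized compactness of a convex set from the existence of fixed points.

## 2. Preliminaries

We recall two known lemmas and prepare three tools for the main construction. We write $t_+=\max\{t,0\}$.

**Lemma 2.1.** [21] *Suppose that $q_n\ge0$ and $q_{n+1}\le(1-\alpha_n)q_n+\alpha_nb_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $q_n\to0$.*

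**Lemma 2.2.** [22] *The fixed point set of a continuous pseudocontractive self-mapping of a closed convex subset of $H$ is closed and convex.*

For an orthonormal sequence $\{f_k\}_{k\ge0}$, put $x[k]=\langle x,f_k\rangle$ and
$$\Delta=\Big\{\sum_{k\ge0}w_kf_k:\ w_k\ge0,\ \sum_{k\ge0}w_k\le1\Big\}=\overline{\operatorname{conv}}\{0,f_0,f_1,\dots\}.$$

**Lemma 2.3.** *If a closed convex set $C$ is not boundedly compact, then $z+c\Delta\subset C$ for some $z\in C$, some $c>0$ and some orthonormal sequence $\{f_k\}$.*

*Proof.* After a translation, $C$ contains $0$ and a weakly null sequence whose norms are at least some $2m>0$. The projections of this sequence onto any finite-dimensional subspace tend to zero. We can therefore choose linearly independent terms $g_0,g_1,\dots$ such that the projection of $g_k$ onto the span of its predecessors has norm at most $m$ and equals $\sum_{j<k}c_{kj}g_j$ with $|c_{kj}|\le2^{-j}$.

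The vectors $g_k'=g_k-\sum_{j<k}c_{kj}g_j$ are orthogonal, and $\|g_k'\|\ge m$. Let $z=\frac15\sum_{j\ge0}2^{-j}g_j$. Both $z$ and $z+\frac15g_k'$ are combinations of the $g_j$ with nonnegative coefficients of sum at most $1$, so they lie in $C$. Take $f_k=g_k'/\|g_k'\|$ and $c=m/5$. □

The next mapping is a regularized linear minimization, as in Nesterov's smoothing [18], with a parameter that varies from point to point.

**Lemma 2.4.** *Let $\psi\colon H\to(0,\infty)$ have a $\frac18$-Lipschitz gradient. For $w\in\Delta$ put $Jw=(w,\,1+\sum_kw[k])\in H\times\mathbb R$, and define*
$$Qx=\operatorname*{argmin}_{w\in\Delta}\Big\{\langle x,w\rangle+\tfrac12\psi(x)\|Jw\|^2\Big\}.$$
*Then the following hold.*

(1) *$Q$ and $JQ$ are locally Lipschitz, and $\langle Qx-Qy,x-y\rangle\le\frac5{16}\|x-y\|^2$.*

(2) *If $x[k]\ge0$, then $(Qx)[k]=0$. In particular, $Q0=0$.*

(3) *Let $x[k]=-t<0$ and $x[j]\ge-t/3$ for all $j\ne k$. If $\psi(x)\le t/3$, then $Qx=f_k$. If $\psi(x)=t/(1+2b)$ with $0\le b\le1$, then $Qx=bf_k$.*

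*Proof.* The objective is strongly convex and lower semicontinuous on the weakly compact set $\Delta$, so $Q$ is well defined. The point $w=Qx$ is characterized by
$$\langle x,w'-w\rangle+\psi(x)\langle Jw,Jw'-Jw\rangle\ge0\quad\text{for all }w'\in\Delta.\tag{2.1}$$
From $0\le\psi(x-8\nabla\psi(x))\le\psi(x)-4\|\nabla\psi(x)\|^2$ we get
$$\|\nabla\psi\|\le\tfrac12\sqrt\psi.\tag{2.2}$$
Hence $\sqrt\psi$ is $\frac14$-Lipschitz.

Let $w=Qx$, $w'=Qy$, $\delta=\sqrt{\psi(x)}$ and $\delta'=\sqrt{\psi(y)}$. Adding (2.1) at $x$ and at $y$ gives
$$\begin{aligned}\langle w-w',x-y\rangle&\le-\langle\delta^2Jw-\delta'^2Jw',Jw-Jw'\rangle\\&=(\delta-\delta')^2\langle Jw,Jw'\rangle-\|\delta Jw-\delta'Jw'\|^2.\end{aligned}\tag{2.3}$$
Since $\|Jw\|^2\le5$ on $\Delta$, the inequality in (1) follows.

Put $M=\|Jw-Jw'\|\ge\|w-w'\|$. We have $\delta M\le\|\delta Jw-\delta'Jw'\|+\sqrt5\,|\delta-\delta'|$, so (2.3) yields
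$$\psi(x)M^2\le\tfrac54\|x-y\|^2+2M\|x-y\|.$$
As $\psi$ is locally bounded away from zero, this proves the rest of (1).

Condition (2.1) can be written as $\sum_j\pi_j(w'[j]-w[j])\ge0$, where
$$\pi_j=x[j]+\psi(x)\Big(1+w[j]+\sum_iw[i]\Big).$$
If $x[k]\ge0$, then $\pi_k>0$, and the choice $w'=w-w[k]f_k$ proves (2). In the first case of (3), $w=f_k$ gives $\pi_k\le0$ and $\pi_j\ge\pi_k$ for all $j$. In the second, $w=bf_k$ gives $\pi_k=0$ and $\pi_j\ge0$ for all $j$. In both cases (2.1) holds. □

**Lemma 2.5.** *For a nonempty closed convex set $Y$ and $s>0$, let*
$$\chi_{Y,s}(x)=\big(1-\operatorname{dist}(x,Y)^2/s^2\big)_+^2.$$
*Then $\nabla\chi_{Y,s}$ is $8s^{-2}$-Lipschitz. It vanishes on $Y$ and at points whose distance from $Y$ is at least $s$.*

*Proof.* The gradient is $-\frac4s\varphi\big((x-P_Yx)/s\big)$, where $\varphi(y)=(1-\|y\|^2)_+\,y$. The mapping $\varphi$ is $2$-Lipschitz and $I-P_Y$ is nonexpansive. □

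## 3. Main results

We use the assumptions of [2], with continuity in place of uniform continuity.

**Conditions**

(C1) $C\subset H_1$ and $D\subset H_2$ are nonempty closed convex subsets of real Hilbert spaces.

(C2) $T_1\colon C\to C$ and $T_2\colon D\to D$ are continuous and pseudocontractive.

(C3) $B_1$ and $B_2$ are bounded linear operators from $H_1$ and $H_2$ into a real Hilbert space $H_3$.

(C4) The set $\Omega$ in (1.1) is nonempty.

(C5) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

(C6) $\zeta_n>0$ and $\zeta_n/\alpha_n\to0$.

Fix $\gamma,l,\mu\in(0,1)$. Let $T\colon C\to C$ be continuous and pseudocontractive, and let $A=I-T$. For $x\in C$, the *Armijo step* $\lambda(x)$ is the largest $\lambda\in\{\gamma l^j:j\ge0\}$ such that
$$\|A(x-\lambda Ax)-Ax\|\le\mu\|Ax\|.\tag{3.1}$$
This is the test following (1.2), divided by $\lambda$. All trial points lie in $C$ by convexity. Tseng's step is
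$$E_Tx=x-\lambda(x)\,A\big(x-\lambda(x)Ax\big).$$

Put $K=C\times D$ and $G(x,y)=B_1x-B_2y$. In this notation the method of [2] takes the following form. We allow $\mu_1,\mu_2<1$, whereas [2] takes them below $\frac12$.

**Algorithm 3.1**

*Initialization:* Choose $z_0,z_1$ and an anchor $\bar u=(u,v)$ in $H_1\times H_2$. Choose $\rho>0$ and $\gamma,l,\mu_1,\mu_2\in(0,1)$.

*Step 1:* Choose $\theta_n\ge0$ with $\theta_n\|z_n-z_{n-1}\|\le\zeta_n$. Put $\hat z_n=z_n+\theta_n(z_n-z_{n-1})$ and $a_n=P_K\hat z_n$.

*Step 2:* Choose $\gamma_n\in[\rho,\rho+1]$ with $2\gamma_n\|G^*Ga_n\|^2\le\|Ga_n\|^2$. Put $(c_n,d_n)=P_K(a_n-\gamma_nG^*Ga_n)$.

*Step 3:* Put $p_n=(E_{T_1}c_n,E_{T_2}d_n)$, using $\mu_i$ in the search for $T_i$.

*Step 4:* Put $z_{n+1}=(1-\alpha_n)p_n+\alpha_n\bar u$, increase $n$ and return to Step 1.

A *run* is any infinite sequence $z_n=(x_n,y_n)$ obtained in this way. The choice in Step 2 is always possible if $2\rho\|G\|^2\le1$.

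**Lemma 3.1.** *The step $\lambda(x)$ is well defined. If $x_n\to x$ in $C$ and $Ax\ne0$, then $\liminf\lambda(x_n)>0$. For $q\in F(T)$ and $e=x-\lambda(x)Ax$,*
$$\|E_Tx-q\|^2\le\|x-q\|^2-2\lambda(x)\langle Ae,e-q\rangle-(1-\mu^2)\|e-x\|^2.\tag{3.2}$$

*Proof.* If $Ax=0$, the first trial is accepted. Otherwise, continuity makes (3.1) strict for some $\lambda=\gamma l^j$, and this $\lambda$ passes the test at all nearby points. This proves the first two assertions. With $\lambda=\lambda(x)$, expansion gives
$$\|E_Tx-q\|^2=\|x-q\|^2-2\lambda\langle Ae,e-q\rangle+\lambda^2\big(\|Ae-Ax\|^2-\|Ax\|^2\big),$$
and (3.2) follows from (3.1). □

**Theorem 3.1.** *Under* (C1)–(C6), *the sequences $\{z_n\}$ and $\{a_n\}$ of every run are bounded. The run converges strongly to $P_\Omega\bar u$ if and only if $\{a_n\}$ is relatively compact.*

*Proof.* By Lemma 2.2, $z^*=P_\Omega\bar u$ exists. Put $q_n=\|z_n-z^*\|$ and $A_i=I-T_i$, and let $\lambda_n,\eta_n$ be the two Armijo steps. The projection inequality, Step 2 and (3.2) give $\|p_n-z^*\|^2\le(q_n+\zeta_n)^2-W_n$, where
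$$W_n=\|\hat z_n-a_n\|^2+\rho\|Ga_n\|^2+(1-\mu_1^2)\lambda_n^2\|A_1c_n\|^2+(1-\mu_2^2)\eta_n^2\|A_2d_n\|^2.$$
Thus $q_{n+1}\le(1-\alpha_n)q_n+\alpha_n(\|\bar u-z^*\|+\zeta_n/\alpha_n)$, which proves boundedness. We also have $q_{n+1}^2\le(1-\alpha_n)q_n^2+\alpha_nb_n$, with
$$b_n=2\langle\bar u-z^*,z_{n+1}-z^*\rangle+(2q_n+\zeta_n)\frac{\zeta_n}{\alpha_n}-(1-\alpha_n)\frac{W_n}{\alpha_n}.$$

Let $\{a_n\}$ be relatively compact, and suppose that $b_n\ge b>0$ along a subsequence. Along it $W_n\to0$, and we may assume that $a_n\to\bar z\in K$. Then $G\bar z=0$ and $(c_n,d_n)\to\bar z$. Since $\|E_Tx-x\|\le2\lambda(x)\|Ax\|$, also $z_{n+1}\to\bar z$.

Lemma 3.1 and $W_n\to0$ force both components of $\bar z$ to be fixed points. Hence $\bar z\in\Omega$ and $b\le2\langle\bar u-z^*,\bar z-z^*\rangle\le0$, a contradiction. Lemma 2.1 now gives $z_n\to z^*$. Conversely, convergence of $\{z_n\}$ implies that of $\{a_n\}$. □

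We now show that compactness cannot be dispensed with.

**Theorem 3.2.** *Let $C$ be a closed convex set that is not boundedly compact. Let $\gamma,l,\mu\in(0,1)$ and $0<\varepsilon\le\frac12$, and let $\{\alpha_n\}$ satisfy* (C5). *Then there are a mapping $T\colon C\to C$ and points $u,x_1\in C$ with the following properties.*

(1) *$T$ is locally Lipschitz, strongly pseudocontractive and bounded on bounded sets. It has a fixed point $x^*\ne u$.*

(2) *The iteration*
$$x_{n+1}=(1-\alpha_n)E_Tx_n+\alpha_nu\tag{3.3}$$
*satisfies $E_Tx_n\in C$ and $\|x_n-u\|\le\varepsilon\|u-x^*\|$ for every $n$.*

The run will consist of cycles. In each cycle the search returns negligible steps while the anchor pulls the iterate back towards $u$. One full step then ends the cycle and moves the iterate a fixed distance in a new orthogonal direction. This keeps the cycles apart, so $T$ can be increasingly steep on successive cycles and still be continuous. We prescribe the run first and fit $T$ to it afterwards.

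*Proof.* **Step 1: normalization and constants.** The assertion is invariant under translations and dilations. By Lemma 2.3 we may assume that
$$2\Delta-\sum_{k\ge1}2^{-k}f_k\subset C.\tag{3.4}$$
In particular, $\Delta\subset C$. Put
$$\kappa=\frac{1-\mu}2,\quad u=\kappa f_0,\quad\beta=\min\Big\{\gamma,\frac\mu3,\frac{\varepsilon\kappa}6\Big\},\quad m=\inf_n(1-\alpha_n)>0,\quad r=\frac{m\kappa\beta^2}{16}.$$

Let $N_0=0$ and $N_1=1$. For $k\ge2$, let $N_k>N_{k-1}$ be the least integer for which the product below is at most $\frac12$. It exists by (C5), and minimality gives
$$\frac m2\le\prod_{n=N_{k-1}}^{N_k-1}(1-\alpha_n)\le\frac12.\tag{3.5}$$
The $k$th cycle is $I_k=\{n:N_{k-1}<n\le N_k\}$. Finally, put
$$s_0=r/4,\qquad s_k=s_0\min\{\beta,\alpha_1,\dots,\alpha_{N_k}\}\quad(k\ge1).$$

**Step 2: the run.** Let $x_1=u-\sum_{k\ge1}\omega_kf_k$, with numbers $\omega_k>0$ to be chosen below.

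For $n\in I_k$ with $n<N_k$, make a *short step*. Let $h_n$ be the largest $h\in\{\beta l^j:j\ge0\}$ with $(1-h)x_n[k]+h<0$, and put
$$e_n=x_n+h_n(f_k-x_n),\qquad p_n=x_n+h_n(1-h_n)(f_k-x_n).\tag{3.6}$$
For $n=N_k$, make a *long step*:
$$h_n=\beta,\qquad e_n=(1-\beta)x_n,\qquad p_n=(1-\beta+\beta^2)x_n+\kappa\beta^2f_k.\tag{3.7}$$
In both cases put $x_{n+1}=(1-\alpha_n)p_n+\alpha_nu$.

Before the $k$th cycle, the $k$th coordinate is only multiplied by numbers in $(0,1)$. In a short step, $p_n$ lies between $x_n$ and $e_n$. Hence the $k$th coordinate stays in $[-\omega_k,0)$ on the finite set
$$Z_k=\{x_n,e_n:n\in I_k\}.$$
In particular, the short steps of this cycle are well defined and satisfy $h_n<\omega_k$.

Let $t_k=\min\{-z[k]:z\in Z_k\}\in(0,\omega_k]$ and $t_0=1$. The steps of the first $k$ cycles, and hence $t_k$, depend only on $\omega_1,\dots,\omega_k$. We may therefore choose recursively
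$$0<\omega_k\le\min\Big\{\frac{s_k^2}{128},\ \frac\beta{2N_k},\ \frac{t_{k-1}}3\Big\}.\tag{3.8}$$
Then $\omega_{k+1}\le\omega_k/3$, $\omega_k\le3^{-k}$ and $\|x_1-u\|\le\beta$. By (3.4), $x_1\in C$. All the points $x_n,e_n,p_n$ lie in $\operatorname{conv}(\Delta\cup\{x_1\})$, so they belong to $C$ and have norm at most $1$.

**Step 3: estimates.** A long step has $\|p_n-x_n\|\le\beta$. The short steps of the $k$th cycle have total length at most $2N_k\omega_k\le\beta$. For $k\ge2$ and $n\in I_k$, it follows that
$$\|x_n-u\|\le\|x_{N_{k-1}}-u\|\prod_{i=N_{k-1}}^{n-1}(1-\alpha_i)+2\beta.$$
By (3.5) and induction, $\|x_{N_k}-u\|\le4\beta$. Consequently, for all $n$,
$$\|x_n-u\|\le6\beta\le\varepsilon\kappa,\qquad\tfrac12\kappa\le x_n[0]\le\|x_n\|\le\tfrac32\kappa.\tag{3.9}$$

After the $j$th long step, $p_{N_j}[j]\ge\kappa\beta^2-\omega_j\ge\kappa\beta^2/2$. From then on this coordinate is only multiplied by numbers in $(0,1)$. Together with (3.8), this shows that every $z\in Z_k$ satisfies
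$$z[j]\ge0\ \ (j<k),\qquad-\omega_k\le z[k]\le-t_k,\qquad-t_k/3\le z[j]<0\ \ (j>k).\tag{3.10}$$

Moreover,
$$z[k-1]\ge r\quad\text{for all }z\in Z_k.\tag{3.11}$$
This is clear for $k=1$. For $k\ge2$, start from $p_{N_{k-1}}[k-1]\ge\kappa\beta^2/2$. The anchor steps contribute a total factor of at least $m/2$, by (3.5). The short steps contribute at least $1-N_k\omega_k\ge\frac12$. Passing from $x_n$ to $e_n$ contributes at least $\frac12$. This proves (3.11).

Let $Y_k=\operatorname{conv}Z_k$. Comparing the coordinate $j-1$ in (3.10) and (3.11), we obtain
$$\operatorname{dist}(Y_k,Y_j)\ge r\quad\text{for }k<j.\tag{3.12}$$

We also need separation inside a cycle. Write $N=N_k$. By (3.11),
$$x_N[k-1]-e_N[k-1]\ge\beta r\ge4s_k.\tag{3.13}$$
If $z\in\{x_n,e_n\}$ for a short step $n\in I_k$, then
$$z[k-1]\ge p_n[k-1]-h_n^2\ge p_{N-1}[k-1]-\omega_k.$$
Since $x_N[k-1]=(1-\alpha_{N-1})p_{N-1}[k-1]$, we get
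$$z[k-1]-x_N[k-1]\ge\alpha_{N-1}r-\omega_k\ge2s_k.\tag{3.14}$$

**Step 4: the mapping.** Put
$$\psi_0=\frac{s_0^2}{128},\qquad b_k=-x_{N_k}[k],\qquad b_k'=\frac{-e_{N_k}[k]}{1+2\kappa\beta}.$$
Then $t_k/3\le b_k,b_k'\le\omega_k\le\psi_0$. Define
$$\begin{aligned}\psi=\psi_0&+\sum_{k\ge1}\Big(\frac{t_k}3-\psi_0\Big)\chi_{Y_k,s_0}\\&+\sum_{k\ge1}\Big[\Big(b_k-\frac{t_k}3\Big)\chi_{\{x_{N_k}\},s_k}+\Big(b_k'-\frac{t_k}3\Big)\chi_{\{e_{N_k}\},s_k}\Big].\end{aligned}$$
By (3.12) and (3.13), both sums are locally finite, and within each sum the supports are disjoint. Thus $0<\psi\le2\psi_0$.

By Lemma 2.5 and (3.8), every term has a $\frac1{16}$-Lipschitz gradient. The same holds for each of the two sums, because a segment joining different supports can be split at a point where all terms of that sum have zero gradient. Hence $\nabla\psi$ is $\frac18$-Lipschitz.

By (3.12)–(3.14), $\nabla\psi=0$ on $Z_k$. Furthermore, $\psi(x_{N_k})=b_k$, $\psi(e_{N_k})=b_k'$, and $\psi=t_k/3$ at the other points of $Z_k$. Let $Q\colon H\to\Delta$ be the mapping of Lemma 2.4. Part (3) of that lemma and (3.10) give
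$$Qx_n=Qe_n=f_k\ \ (n\in I_k,\ n<N_k),\qquad Qx_{N_k}=0,\qquad Qe_{N_k}=\kappa\beta f_k.\tag{3.15}$$

Define
$$T=\Big(1-\frac\beta\gamma\Big)I+\frac\beta\gamma\,Q\quad\text{on }C.$$
Since $\Delta\subset C$, this is a self-mapping. Lemma 2.4 gives property (1), with $x^*=0$.

**Step 5: the line search.** Let $A_0=I-Q$, so that $I-T=(\beta/\gamma)A_0$. Searching for $T$ over $\{\gamma l^j\}$ is the same as searching for $Q$ over $\{\beta l^j\}$, and it produces the same points.

At a long step, (3.9) and (3.15) give
$$\|A_0e_n-A_0x_n\|=\beta\|x_n+\kappa f_k\|\le3\beta\|x_n\|\le\mu\|A_0x_n\|.$$
So the first trial is accepted.

At a short step in $I_k$, we have $A_0e_n-A_0x_n=-h_nA_0x_n$ and $h_n\le\mu$, so $h_n$ passes the test. Let $h>h_n$ be a trial step and let $y=x_n-hA_0x_n$. By the definition of $h_n$, we have $y[k]\ge0$. Lemma 2.4(2) then gives $(Qy)[k]=0$, and therefore
$$\|A_0y-A_0x_n\|\ge y[k]-x_n[k]+1\ge1,\qquad\mu\|A_0x_n\|\le\mu\big(1+\tfrac32\kappa\big)<1-\tfrac12\kappa.\tag{3.16}$$
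Thus every larger trial is rejected.

In both cases the search returns $h_n$, and $E_Tx_n=x_n-h_nA_0e_n=p_n\in C$. Hence $\{x_n\}$ is the sequence (3.3), and (3.9) proves property (2). □

**Corollary 3.1.** *Fix sets $C,D$ satisfying* (C1), *parameters $\gamma,l,\mu_1,\mu_2,\rho$, and sequences satisfying* (C5) *and* (C6). *The following are equivalent.*

(a) *$C$ and $D$ are boundedly compact.*

(b) *Whenever* (C2)–(C4) *hold, every run of Algorithm 3.1 converges strongly to $P_\Omega\bar u$.*

(c) *Whenever* (C2)–(C4) *hold with $T_1,T_2$ locally Lipschitz and strongly pseudocontractive, every run has a weak cluster point in $\Omega$.*

*Proof.* Since $a_n\in C\times D$, Theorem 3.1 shows that (a) implies (b). Clearly (b) implies (c).

Suppose that one of the sets, say $C$, is not boundedly compact. Take $T_1,u,x_1$ from Theorem 3.2 with $\mu=\mu_1$. Let $T_2$ be constant, $B_1=B_2=0$, $\theta_n=0$ and $\gamma_n=\rho$. The first component of the run is (3.3). It stays in a closed ball that misses $F(T_1)$, so (c) fails. □

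The choice $\theta_n=0$ is permitted in [2]. Zero coupling is not essential. If $C=D$ and $\mu_1=\mu_2$, two identical copies of the example give a failing run for any $B_1=B_2$.

**Remark 3.1.** The anchor is responsible for this failure. For the mapping of Theorem 3.2, consider $x_{n+1}=P_CE_Tx_n$ from any starting point in $C$. By (3.2) and strong monotonicity, $\|x_n-x^*\|$ is nonincreasing, $\|e_n-x_n\|\to0$ and $\sum\lambda(x_n)\|e_n-x^*\|^2<\infty$. If $\sum\lambda(x_n)=\infty$, these facts give $x_n\to x^*$. Otherwise $\{x_n\}$ is Cauchy, because $I-T$ is bounded on bounded sets, and its limit is $x^*$ by Lemma 3.1.

Without strong monotonicity, the unanchored method can fail too.

**Theorem 3.3.** *Let $H$ be separable and infinite-dimensional, and let $\gamma,l,\mu\in(0,1)$. There are a bounded skew-adjoint operator $S$ and a convex, Lipschitz, $C^\infty$ function $f$ on $H$ such that $T=I-S-\nabla f$ is pseudocontractive, $F(T)=\{0\}$, and the following holds. For some starting point, the weak cluster points of the iterates of $E_T$ form a circle of positive radius centred at $0$. The same iterates result if each search after the first starts from the previous step size.*

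Here we run (1.2) for $S$ with square-summable steps, and choose $f$ so that only the rejected trial points are affected by it.

*Proof.* **Step 1: a linear run.** Identify $H$ with $H_0\times\mathbb C$, where $H_0=L_2([0,1];\mathbb C)$ and both factors are regarded as real spaces. Let $S$ be multiplication by $it$ on $H_0$ and by $i$ on $\mathbb C$. It is skew-adjoint and injective, with norm $1$.

Let $\lambda_n$ take the value $\gamma l^j$ exactly $\lceil1/(\gamma l^j)\rceil$ times, successively for $j=j_0,j_0+1,\dots$, where $j_0\ge1$. Each block has sum between $1$ and $2$. Given a small $\eta\in(0,\mu]$, choose $j_0$ so that $\lambda_1/l\le\eta$ and $\sum\lambda_n^2\le\eta$. In $H_0$, put
$$x_1\equiv1,\qquad e_n=x_n-\lambda_nSx_n,\qquad x_{n+1}=x_n-\lambda_nSe_n,\qquad\tau_n=\sum_{j<n}\lambda_j.$$
Each step multiplies $x_n(t)$ by $1-is-s^2$, where $s=\lambda_nt$. For $0\le s\le1$,
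$$|1-is-s^2|^2=1-s^2+s^4\le1,\qquad|1-is-s^2-\exp(-is)|\le s^2.\tag{3.17}$$
Hence $|x_n(t)|$ is nonincreasing in $n$, and $|x_n(t)-\exp(-i\tau_nt)|\le\eta$. Also, $\exp(i\tau_nt)x_n(t)$ converges uniformly on $[0,1]$.

Since $\tau_n\to\infty$, the Riemann–Lebesgue lemma gives $x_n\rightharpoonup0$. The increments of $\tau_n$ tend to zero, so the cluster points of $x_n(1)$ form a circle of radius at least $1-\eta$. Thus $X_n=(x_n,x_n(1))$ has the required weak cluster points.

**Step 2: separating the larger trials.** Fix $n$ and put
$$\lambda'=\lambda_n/l,\qquad\nu=\|Sx_n\|,\qquad g_n=x_n-\tfrac32\lambda'Sx_n,\qquad y_n=x_n-\lambda'Sx_n.$$
For small $\eta$ we have $\nu\ge\frac12$. Let $Z=\{x_m,e_m:m\ge1\}$. We claim that
$$\sup_{z\in Z}\langle g_n,z\rangle<\langle g_n,y_n\rangle=\|x_n\|^2+\tfrac32\lambda'^2\nu^2.\tag{3.18}$$
The value at $z=e_n$ is $\|x_n\|^2+\frac32\lambda'\lambda_n\nu^2$, which is smaller than the right-hand side. For all other $z$, it suffices to prove
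$$\|z\|^2-\|x_n\|^2\le\|z-g_n\|^2+\tfrac12\lambda'^2\nu^2,\tag{3.19}$$
since (3.19) is equivalent to $\langle g_n,z\rangle\le\|x_n\|^2+\frac{11}8\lambda'^2\nu^2$.

*Case I: $z=x_m$ with $m\ge n$, or $z=e_m$ with $m>n$.* By (3.17), $\|x_m\|\le\|x_n\|$, and for $m>n$,
$$\|e_m\|^2\le\|x_{n+1}\|^2+\lambda_n^2\nu^2\le\|x_n\|^2+\lambda_n^4\nu^2.$$
This gives (3.19).

*Case II: $z\in\{x_m,e_m\}$ and $d=\tau_n-\tau_m\ge\frac1{100}$.* The left-hand side of (3.19) is at most $2\eta$. Comparison with the exponentials gives
$$\|z-g_n\|\ge\sqrt{2(1-d^{-1}\sin d)}-5\eta.$$
The square root is bounded below by a positive absolute constant. So (3.19) holds when $\eta$ is below an absolute constant.

*Case III: $z\in\{x_m,e_m\}$ and $0<d=\tau_n-\tau_m<\frac1{100}$.* Every block has sum at least $1$, so $\lambda_j\le\lambda'$ for $m\le j<n$. For these $j$, the points $x_j$ and $e_j$ are within $2d$ of $x_n$. Hence $Sx_j$ and $Se_j$ are within $\nu/25$ of $Sx_n$.

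Put $d'=d-\lambda_m$. We have
$$x_m-g_n=\sum_{m\le j<n}\lambda_jSe_j+\tfrac32\lambda'Sx_n,\qquad e_m-g_n=\sum_{m<j<n}\lambda_jSe_j+\tfrac32\lambda'Sx_n-\lambda_m^2S^2x_m.$$
For $\eta\le\frac1{50}$, the last term has norm at most $\lambda'\nu/25$. These formulas and (3.17) give
$$\|z-g_n\|\ge\tfrac{24}{25}\big(d'+\tfrac32\lambda'\big)\nu,\qquad\|z\|^2-\|x_n\|^2\le\big(\tfrac{26}{25}\big)^2(2\lambda'^2+\lambda'd')\nu^2.$$
Comparing the coefficients of $\lambda'^2$ and $\lambda'd'$ proves (3.19), and hence (3.18).

**Step 3: the function $f$.** We use the standard smoothing of a maximum by convolution. Let $\xi_n$ be independent random variables with $C^\infty$ densities, supported strictly between the two sides of (3.18). Then $\xi_n>\langle g_n,x_n\rangle=\|x_n\|^2\ge\frac12$. Define
$$f(x)=9\,\mathbb E\sup_n\big(\langle g_n,x\rangle-\xi_n\big)_+,$$
and regard $f$ as a function on $H$ that ignores the second factor.

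Since $\|g_n\|\le2$, the function $f$ is convex and Lipschitz. Since $g_n\rightharpoonup0$, on each ball of radius $\frac18$ only a fixed finite set of terms can be nonzero. There $f$ is a mollified finite maximum composed with a bounded linear map, so $f$ is $C^\infty$.

The nonnegative function $f$ vanishes on $Z\cup\{0\}$, and hence so does $\nabla f$. The operator $A=S+\nabla f$ is monotone and $A0=0$. If $AX=0$, then $0\le f(X)\le\langle\nabla f(X),X\rangle=0$. Thus $\nabla f(X)=0$, so $SX=0$ and $X=0$.

**Step 4: the line search.** The step $\lambda_n$ passes (3.1) at $X_n$, because $A=S$ at both points involved and $\lambda_n\le\mu$.

Let $\lambda_n/l\le\lambda\le\gamma$ and $y=x_n-\lambda Sx_n$. Then $\langle g_n,y\rangle\ge\langle g_n,y_n\rangle>\xi_n$. For each realization, the supremum defining $f(y)$ is therefore attained at an index $j$ with $\langle g_j,y\rangle>\frac12$. It follows that $f((1+s)y)\ge f(y)+\frac92s$ for $s\ge0$. Since $\|y\|\le\sqrt2$, we get $\|\nabla f(y)\|\ge3$. Consequently,
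$$\|A(X_n-\lambda AX_n)-AX_n\|\ge3-\sqrt2>\sqrt2\ge\mu\|AX_n\|.$$
Every trial larger than $\lambda_n$ is rejected, so $X_{n+1}=E_TX_n$. The last assertion follows because $\{\lambda_n\}$ is nonincreasing. □

## 4. Applications

The construction of Theorem 3.2 also applies to two related problems.

**4.1. Variational inequalities.** Consider the problem of finding $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Put $e_n=P_C(x_n-\lambda_nAx_n)$, where $\lambda_n$ is the largest number in $\{\gamma l^j\}$ with $\lambda_n\|Ae_n-Ax_n\|\le\mu\|e_n-x_n\|$. Then let
$$x_{n+1}=(1-\alpha_n)P_{C_n}(x_n-\lambda_nAe_n)+\alpha_nu,\tag{4.1}$$
where the $C_n\supset C$ are closed convex sets. The choice $C_n=C$ gives the Halpern version of the extragradient method. A supporting half-space gives that of the subgradient extragradient method [5].

**Corollary 4.1.** *Under the assumptions of Theorem 3.2, there are a locally Lipschitz, strongly monotone $A\colon H\to H$ and points $u,x_1\in C$ with the following property. The variational inequality has a unique solution $x^*\ne u$, and (4.1) satisfies $\|x_n-u\|\le\varepsilon\|u-x^*\|$ for all $n$ and all choices of $C_n$.*

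*Proof.* Take $A=(\beta/\gamma)(I-Q)$. Its zero $x^*\in C$ solves the inequality, and strong monotonicity gives uniqueness. All trial points and all the points $E_Tx_n$ lie in $C$. Hence no projection in (4.1) changes its argument, and the sequence is (3.3). □

**4.2. Convex minimization.** On the whole space, the operator can be chosen to be a gradient.

**Corollary 4.2.** *If $C=H$ is infinite-dimensional, then Theorem 3.2 holds with $T=I-\nabla\Phi$ for a strongly convex function $\Phi$ with locally Lipschitz gradient.*

*Proof.* With $\psi$ as in the proof of Theorem 3.2, put
$$\Phi_0(x)=\max_{w\in\Delta}\Big\{\tfrac12\|x\|^2-\langle x,w\rangle-\tfrac12\psi(x)\|Jw\|^2\Big\}.$$
Each function in braces is $\frac{11}{16}$-strongly convex in $x$, and hence so is $\Phi_0$. The maximum is attained at $w=Qx$, so
$$A_0x-\tfrac12\|JQx\|^2\,\nabla\psi(x)$$
is a subgradient of $\Phi_0$ at $x$. This selection is locally Lipschitz by Lemma 2.4. It is therefore the gradient of $\Phi_0$.

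The second term vanishes on every $Z_k$. It also vanishes at $0$, since (3.9) gives $\operatorname{dist}(0,Y_k)\ge\kappa/4>s_0$. By (2.2), its norm is everywhere at most $\frac54\sqrt{2\psi_0}\le\kappa/2$. Thus the accepted steps are unchanged, and (3.16) shows that all larger trials are still rejected. Take $\Phi=(\beta/\gamma)\Phi_0$. □

## 5. Examples

By Corollary 3.1, no finite-dimensional problem exhibits the failure, so our examples are analytic.

**Example 5.1.** Let $C$ be the closed unit ball of $L_2[0,1]$. Take the parameters of [2, Example 5.2], namely $\gamma=l=0.5$, $\mu=0.4$ and $\alpha_n=1/(n+100)$. Let $f_0\equiv1$ and $f_k(t)=\sqrt2\cos k\pi t$. The ball contains $\Delta$ and $x_1$, so no rescaling is needed.

For $\varepsilon=0.01$, the construction gives $u\equiv0.3$ and $\beta=0.0005$. The product in (3.5) equals $(N_{k-1}+99)/(N_k+99)$, so $N_k=100\cdot2^{k-1}-99$. The first trial is therefore accepted exactly at the iterations $1,101,301,701,\dots$. The only fixed point is $0$, yet $\|x_n\|\ge0.297$ for every $n$.

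**Example 5.2.** Let $C=D=\{x\in\ell_2:x[0]\ge0,\ |x[k]|\le1/k\text{ for }k\ge1\}$. This set is unbounded and infinite-dimensional, but it is boundedly compact. By Corollary 3.1, every run converges under (C2)–(C6), with no uniform continuity assumption.

## 6. Conclusions

Uniform continuity can be replaced by continuity in the convergence theorem of [2] exactly when both domains are boundedly compact. On any other domain, even local Lipschitz continuity together with strong pseudocontractivity does not guarantee a weak cluster point in the solution set. Tseng's unanchored method also needs more than continuity in infinite dimensions, and $C^\infty$ smoothness does not suffice.

Our counterexamples are built for the given parameters and have zero inertia. We make no claim about anchor weights that adapt to the run, or about runs that must follow a particular rule with positive inertia.
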